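# Shared Caches and Looped Transformers: A Loop–Memory Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer can compute while it reads the context, and again after it sees the question. Looped models that share their key-value cache across iterations, feedback Transformers, and models that think between input tokens can all perform long serial computations in the first phase. We ask whether this can replace depth in the second. The known unconditional lower bounds for multi-layer Transformers do not cover these models.

We prove that it cannot, unless the cache or the model is polynomially wide. We allow each cache entry to be an arbitrary function of the preceding context. With $k+1$ attention steps, a polylogarithmic-size Transformer answers $k$-hop questions about $N$ facts. With $k$ steps, for any fixed $k$, the entries or the working state need $\Omega(N^{2/(k(k+3))})$ bits. The bound is unconditional and holds on average over an explicit distribution. For ordinary decoders, it improves the exponent $2^{-4k}$ of Chen, Peng and Wu.

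We also determine how much cache it takes to save loops. For two relations, fixed $T$ dividing $k$, and sufficiently long contexts, answering $k$-hop questions in $T$ steps takes $2^{k/T}$ cached bits per token, up to logarithmic factors.

## 1 Introduction

Deeper computation at the question and a better cache of the context are two ways to help a decoder answer a compositional question. In an ordinary Transformer the two are tied together, because layer $t$ reads only what earlier tokens computed in their first $t-1$ layers. Several architectures remove this tie. A looped model can let every iteration read the *final* cache entries of earlier tokens (Zhu et al., 2025). A feedback Transformer exposes top-layer states to all layers (Fan et al., 2020). A model can also insert thoughts between input tokens (Lanchantin et al., 2023; Zelikman et al., 2024).

These changes defeat the usual lower-bound arguments. The serial depth of the computation now grows with the context, so constant-depth circuit simulations (Merrill and Sabharwal, 2023) do not apply. The unconditional bound of Chen, Peng and Wu (2024) is proved in a model where every position takes part in a bounded number of communication rounds, and that also fails here. To our knowledge, it has been open whether a strict depth hierarchy holds for such models, or whether some fixed number of loops over a sufficiently good cache can match any constant number.

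We settle this question by placing no limit on the computation that writes the cache. We count only the bits that each token leaves behind, and require only that they do not depend on later tokens.

We write $N$ for the maximum context length, $w$ for the bits cached per token, and $b$ for the bits of working state at the question. The number of attention steps taken at the question is $T$, and $k$ is the number of hops that the question requires. Logarithms are to base two.

A $k$-hop question is easily answered in $k+1$ steps, one to read the starting entity and one for each hop. Our main bound says that, for fixed $k$, saving even one step requires

$$
b^{\,k}\,(w+\log N)^{k(k+1)/2}=\Omega(N).
$$

Our contributions are as follows.

- We prove this bound for every causal method of writing a cache, including randomised methods, on average over an explicit distribution.
- We deduce a strict loop hierarchy under every such method. At polylogarithmic size, it extends to $\Omega(\sqrt{\log N/\log\log N})$ loops.
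- We give upper and lower bounds, matching up to logarithmic factors, on the cache needed to answer $k$ hops in a fixed number of steps.
- We show that sharing can add power. Two loops over a shared cache solve a task on which $k$ loops over per-iteration caches need polynomial size.
- We obtain lower bounds for directed reachability and for dynamic data structures with few rounds of probes.

Section 2 discusses earlier work, and Section 3 defines the model and the task. Section 4 states the results and explains the arguments, whose full proofs are in Appendices A–F. Section 5 discusses what remains open.

## 2 Related work

**Unconditional Transformer lower bounds.** Peng, Narayanan and Papadimitriou (2024) use communication complexity to show that one attention layer cannot compose functions on large domains. Sanford, Hsu and Telgarsky (2024) give conditional depth lower bounds for multi-hop tasks. The closest work is Chen, Peng and Wu (2024), who prove that a $k$-layer decoder needs size $N^{2^{-4k}}$ for a composition task that $k+1$ small layers solve. Ye et al. (2026) extend that approach to hybrids of full and linear attention.

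We take three ideas from Chen, Peng and Wu: tables listed in decreasing size, a question supplying a separate key for each table, and a product family of inputs that remain indistinguishable for successively more rounds. Our argument keeps entire cache blocks identical across the family, so it does not matter how they were computed. We construct the family by conditionally independent copying, a standard device in information theory (Zhang and Yeung, 1998). Together with a tree-shaped instance, this gives an average-case bound and an exponent of order $1/k^2$.

**Caches in looped Transformers.** Zhu et al. (2025) evaluate reuse of final-iteration entries during decoding. Conchello Vendrell et al. (2026) maintain a gated shared cache, and Monea et al. (2026) share the cache of the first iteration. On the theoretical side, Zhou and Lu (2026) study loops with per-iteration caches. The preprint *Expressivity Gains and Frozen-KV Bottlenecks in Looped Transformers* (2026) studies keys and values computed once from the input embeddings.

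Zhang (2026) simulates a small recurrent state attending to read-only inputs by streaming over those inputs. Our Lemma 4.1 uses the same view of attention, with the one-pass softmax of Milakov and Gimelshein (2018). In our setting, the streamed entries can contain arbitrary computations on earlier tokens.

**Pointer chasing and data structures.** Round lower bounds for pointer chasing are classical in communication complexity (Nisan and Wigderson, 1993) and in streaming (Guha and McGregor, 2008). A cache adds a difficulty, since later parts of the stream carry advice about earlier parts. The same difficulty arises for dynamic data structures (Pătraşcu, 2010). Polynomial lower bounds are known there for non-adaptive structures (Brody and Larsen, 2015) and semi-adaptive ones (Ko and Weinstein, 2020). Our bound, for a different problem, permits fully adaptive updates and any fixed number of query rounds.

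## 3 Caches, readers and questions

The input is a context $z_1,\dots,z_n$ with $n\le N$, followed by a question $q$.

**Definition 3.1 (Causal cache model $\mathrm{CC}[w,b,T]$).** The model consists of a writer and a reader.

- The *writer* produces entries $E_i=E_i(z_1,\dots,z_i)\in\{0,1\}^w$.
- The *reader* has a $b$-bit state with a fixed initial value, and makes $T$ left-to-right passes over the entries. At position $i$ of pass $t$, it replaces its state $s$ by $\Phi(t,i,q,s,E_i)$. Its answer is a function of $q$ and its final state.

All these functions are arbitrary. They may depend on $n$ and on shared randomness that is independent of the input.

**Definition 3.2 (Cache policies).** A looped Transformer applies one block repeatedly at each position. With *per-iteration caches*, iteration $t$ attends to the states that earlier positions had after iteration $t-1$. With a *shared final cache*, every iteration attends to the states that earlier positions had after their last iteration.

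We write $d$ for the hidden width, which also bounds the total dimension of the heads, and $p$ for the precision in bits. Appendix A gives the numerical conventions.

**Definition 3.3 (The task $\mathrm{Hop}_k$).** The context is a list of *facts* followed by a *start token*. A fact is one token $(v,r,v')$, stating that relation $r$ maps the subject $v$ to the object $v'$. No two facts share both subject and relation. The start token names an entity $v_0$, which we also call its object. Names have $O(\log N)$ bits.

The question is one token listing relations $q=(q_1,\dots,q_k)$. The context is promised to contain facts $(v_{j-1},q_j,v_j)$ for $j=1,\dots,k$, and the answer is $v_k$. It is also promised to be *ordered*: all facts with subject $v$ precede every token with object $v$. A model *solves* the task if it is correct with probability at least $2/3$ on every such input with $n\le N$.

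The ordering promise favours the writer. When it caches a token, it has already seen everything reachable from that token's object.

## 4 Lower bounds and the loop–memory trade-off

We first reduce Transformers to causal cache models and prove an average-case lower bound for the latter. We then choose parameters to obtain the hierarchy and the trade-off.

### 4.1 An attention step is a pass over the cache

**Lemma 4.1 (Transformers are causal cache models).** *Suppose that the question position accesses the context through $T$ attention sublayers in total. Suppose that the keys and values exposed by each context token occupy at most $w$ bits and depend only on the context up to that token. Then the Transformer is a $\mathrm{CC}[w,b,T]$ with $b=O(d(p+\log N))$.*

*Proof intuition.* The reader stores the hidden state of the question. Each attention sublayer is one scan, maintaining a maximum, a numerator and a denominator for each head. Appendix B gives the details.

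Per-iteration caches have $w=O(Tdp)$. A shared cache for a block with a constant number of sublayers has $w=O(dp)$, however many loops were run at earlier positions. Inserting a fixed number $h$ of thoughts after each context token multiplies $w$ by $h+1$.

Recurrent sublayers, including nonlinear ones, cost at most one further pass. We include their states in the entries, and the reader uses an initial pass and $w$ further bits to copy the last entry.

### 4.2 The average-case lower bound

Fix integers $k\ge1$ and $K,\beta,\lambda\ge2$. Set

$$
m_j=\beta K^{k-1-j}\lambda^j\quad(0\le j<k),\qquad m_k=2.
$$

Let $U_0$ be a singleton, and define

$$
U_{j+1}=U_j\times[m_j]\times[K],\qquad n_j=|U_j|.
$$

Then $n_{j+1}=Km_jn_j$, so that

$$
n_k=\beta^kK^{k(k+1)/2}\lambda^{k(k-1)/2},
\qquad
\sum_{j\le l}n_j\le2n_l. \tag{1}
$$

Draw independent uniform tables $f_j:U_j\to[m_j]$ for $0\le j\le k$, and an independent uniform question $q\in[K]^k$. Starting from the only element $u_0$ of $U_0$, define the *addresses*

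$$
u_{j+1}=(u_j,\ f_j(u_j),\ q_{j+1}). \tag{2}
$$

The *answer bit* is $f_k(u_k)$.

To express this as an instance of $\mathrm{Hop}_k$, take $U_j\times[m_j]$ as the entities of level $j<k$, and $[K]^k\times[2]$ as those of level $k$. The context consists of blocks $k,k-1,\dots,0$, in that order.

- Block $0$ is the start token, naming $(u_0,f_0(u_0))$.
- For $1\le j<k$, block $j$ lists the fact $(v,r,(u,f_j(u)))$ for each $u=(v,r)\in U_j$, in a fixed order.
- Block $k$ does the same with object $(\rho(u),f_k(u))$, where $\rho(u)\in[K]^k$ lists the relations occurring in $u$.

The context is ordered and has at most $2n_k$ tokens. The answer is $(q,f_k(u_k))$. We call this distribution $\mathcal D(k,K,\beta,\lambda)$.

**Theorem 4.2 (A small cache cannot save a pass).** *Let $N\ge2n_k$. On $\mathcal D(k,K,\beta,\lambda)$, every $\mathrm{CC}[w,b,k]$ predicts the answer bit with probability at most*

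$$
\frac12+\frac{k}{2\sqrt\lambda}+k\sqrt{\frac\delta2},
\qquad\text{where}\qquad
\delta=\frac{2\lambda(w+\log N)}{K}+\frac{kb}{\beta}.
$$

*The same holds whenever the cache consists of blocks $\sigma_k,\dots,\sigma_0$, with $\sigma_j$ a function of $f_j,\dots,f_k$ having at most $wn_j$ bits.*

*Proof intuition.* We replace $f_0,f_1,\dots$ in turn by several copies. Before copying $f_l$, we record all the copies made so far, together with their cache blocks. These are short compared with $f_l$, because each entity has $K$ relations and only $w$ cached bits.

We also record the reader's state at the end of block $l$ in its first $l$ passes. These states are few, because the reader cannot yet distinguish the copies of $f_{l-1}$.

The table $f_l$ therefore keeps almost all its entropy given the record. Copies drawn conditionally on the record are indistinguishable for $l$ passes, yet they spread the next address almost uniformly. At $l=k$, the reader's output is determined and the answer bit is still almost uniform. The full proof is in Appendix C.

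**Corollary 4.3 (The cache must grow with the number of relations).** *Put $\lambda=100k^2$ and $\beta=k\lambda b$, and let $N\ge2n_k$. If a $\mathrm{CC}[w,b,k]$ predicts the answer bit with probability at least $2/3$, then*

$$
w+\log N>\frac{K}{2\lambda^2}.
$$

*Proof.* Otherwise $\delta\le2/\lambda$, and Theorem 4.2 bounds the success probability by $\frac12+\frac1{20}+\frac1{10}<\frac23$. ∎

For fixed $k$, both resource thresholds are nearly attained on this distribution. With $w=O(K\log N)$, the start token can cache its $K$ successors, which saves a pass.

Alternatively, $b=\beta\lambda^{k-1}+O(\log N)$ suffices with only the raw tokens cached. The reader knows $u_{k-1}$ after $k-1$ passes. In the last pass it stores all $m_{k-1}$ candidate answer bits, and then reads $f_{k-1}(u_{k-1})$.

### 4.3 A loop hierarchy under every cache policy

**Theorem 4.4 (Loop hierarchy).** *For every $k\ge1$ and $N\ge2$:*

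1. *A looped Transformer with one attention head, $k+1$ loops, $d=O(k\log N)$ and $p=O(\log N)$ solves $\mathrm{Hop}_k$, under either policy of Definition 3.2.*
2. *Every $\mathrm{CC}[w,b,k]$ solving $\mathrm{Hop}_k$ satisfies*

$$
\max\{w,\ b,\ \lceil\log N\rceil\}\ >\ \frac{(N/2)^{2/(k(k+3))}}{4\cdot10^6\,k^6}. \tag{3}
$$

*Proof intuition.* The upper bound performs one lookup per loop. For the lower bound, choose $K$ slightly larger than Corollary 4.3 permits. The corresponding instance must then be longer than $N$. Appendix D gives both arguments.

By Lemma 4.1, for fixed $k$, a Transformer with $k$ attention steps at the question needs

$$
d(p+\log N)=\Omega\big(N^{2/(k(k+3))}\big).
$$

This holds even if every earlier token is allowed unlimited loops. If $w$ and $b$ are polylogarithmic and $N$ is large, (3) fails for all $k\le c\sqrt{\log N/\log\log N}$, where $c>0$ depends on the polylogarithmic exponent.

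### 4.4 The cache needed for a given number of loops

A writer can shorten a computation by caching the endpoints of all short paths. The next theorem shows that this is essentially optimal, even against writers that encode information jointly across many facts.

**Theorem 4.5 (Loop–memory trade-off).** *Let $k=gT$ for positive integers $g$ and $T$, and consider $\mathrm{Hop}_k$ with two relations.*

1. *It is solved by a $\mathrm{CC}[w,b,T]$ with $w=O(2^{k/T}\log N)$ and $b=O(\log N)$.*
2. *There is a constant $C_T$, depending only on $T$, such that if $N\ge C_T\,b^T\,2^{k(T+1)/2}$, then every $\mathrm{CC}[w,b,T]$ solving it satisfies*

$$
2w+\log N>\frac{2^{k/T}}{2\cdot10^4\,T^4}.
$$

*Proof intuition.* A sequence of $g$ binary relations acts as one relation with $2^g$ possible values. We apply Corollary 4.3 to $T$ such composite hops. See Appendix E.

For example, fix $T$ and let $b\le N^{1/(2T)}$. The two bounds then match up to logarithmic factors throughout the range $k\le(\log N)/(T+1)-O_T(1)$. In this range, halving the number of passes roughly squares the required cache.

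### 4.5 Further consequences

Let $\mathrm{Hop}'_k$ be the variant in which the relations $q_1,\dots,q_k$ arrive as $k$ separate tokens, with $k\le N$.

**Corollary 4.6 (Sharing can add power).** *Consider blocks with one attention sublayer. With a shared final cache, two loops per token and $d,p=O(\log N)$ solve $\mathrm{Hop}'_k$. With per-iteration caches, any solution using $k$ loops has*

$$
d(p+\log N)=\Omega\big(k^{-7}N^{2/(k(k+3))}\big).
$$

Sharing helps here because each relation token can pass its result to the next. Theorem 4.4 shows that the same mechanism cannot save even one step before the question begins, unless the entries or the state are large.

**Corollary 4.7 (Reachability and data structures).**

1. *Suppose that the context lists the edges of a directed acyclic graph and then a source, and that the question is a target. A causal cache model with polylogarithmic $w$ and $b$ needs $\Omega(\sqrt{\log N/\log\log N})$ passes to decide reachability.*
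2. *Fix $k$. Suppose that a cell-probe structure with $O(\log N)$-bit words and addresses receives context tokens as updates and answers $\mathrm{Hop}_k$ queries. Let each update read arbitrarily many cells and write $N^{o(1)}$ cells. Queries making $k$ rounds of parallel probes need $N^{1/k-o(1)}$ probes, whereas $k+1$ rounds with one probe each suffice.*

Both corollaries are proved in Appendix F.

## 5 Discussion and limitations

Computation on the context and computation on the question are not interchangeable. The writer knows all the relevant facts, but it does not know which relations will be requested. Preparing for them requires storage, and additional computation does not reduce that requirement. This explains why looping remains useful when a shared cache already makes the model recurrent across positions.

Causality is essential to the result. A writer that sees the whole context before writing could distribute the answers to all $K^k$ questions over the cache, and one pass would then suffice on our hard instances. The same is true if enough additional entries may be appended after the context.

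**Limitations and open problems.** The exponent in Theorem 4.4 is of order $1/k^2$, and we do not know whether it can be raised to order $1/k$. The constants make the result asymptotic, and the instances use a vocabulary that grows with $N$.

Attention steps taken while generating tokens after the question count towards $T$, so the theorem gives no polynomial lower bound on chain-of-thought length. Finally, Corollary 4.6 separates the two cache policies in one direction. We do not determine whether per-iteration caches can be substantially stronger than a shared cache of the same hidden width.

## References

Brody, J. and Larsen, K. G. (2015). Adapt or die: Polynomial lower bounds for non-adaptive dynamic data structures. *Theory of Computing* 11.

Chen, L., Peng, B. and Wu, H. (2024). Theoretical limitations of multi-layer Transformer. arXiv:2412.02975.

Conchello Vendrell, V., Masdemont, A. P., Grillo, N., Ros-Giralt, J., Behboodi, A. and Massoli, F. V. (2026). Memory-efficient looped transformer: Decoupling compute from memory in looped language models. arXiv:2605.07721.

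*Expressivity Gains and Frozen-KV Bottlenecks in Looped Transformers* (2026). arXiv:2612.12433.

Fan, A., Lavril, T., Grave, E., Joulin, A. and Sukhbaatar, S. (2020). Addressing some limitations of Transformers with feedback memory. arXiv:2002.09402.

Guha, S. and McGregor, A. (2008). Tight lower bounds for multi-pass stream computation via pass elimination. *ICALP*.

Ko, Y. K. and Weinstein, O. (2020). An adaptive step toward the multiphase conjecture. *FOCS*.

Lanchantin, J., Toshniwal, S., Weston, J., Szlam, A. and Sukhbaatar, S. (2023). Learning to reason and memorize with self-notes. *NeurIPS*.

Merrill, W. and Sabharwal, A. (2023). The parallelism tradeoff: Limitations of log-precision transformers. *TACL* 11.

Milakov, M. and Gimelshein, N. (2018). Online normalizer calculation for softmax. arXiv:1805.02867.

Monea, G. et al. (2026). The surprising effectiveness of shared memory in looped Transformers. arXiv:2610.02383.

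Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM Journal on Computing* 22.

Pătraşcu, M. (2010). Towards polynomial lower bounds for dynamic problems. *STOC*.

Peng, B., Narayanan, S. and Papadimitriou, C. (2024). On limitations of the Transformer architecture. *COLM*.

Sanford, C., Hsu, D. and Telgarsky, M. (2024). Transformers, parallel computation, and logarithmic depth. *ICML*.

Ye, X. et al. (2026). A provable expressiveness hierarchy in hybrid linear-full attention. Preprint.

Zelikman, E. et al. (2024). Quiet-STaR: Language models can teach themselves to think before speaking. *COLM*.

Zhang, H. (2026). Chain-of-thought and compressed looped Transformers: A memory-budget separation. arXiv:2605.30757.

Zhang, Z. and Yeung, R. W. (1998). On characterization of entropy function via information inequalities. *IEEE Transactions on Information Theory* 44.

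Zhou, K. and Lu, P. (2026). Internalizing chain-of-thought into looped Transformers. arXiv:2610.25998.

Zhu, R.-J. et al. (2025). Scaling latent reasoning via looped language models. arXiv:2510.25741.

## Appendix A. Numerical conventions

Hidden states, keys and values have $p$ bits per coordinate. A softmax head is evaluated from left to right using a running maximum, denominator and numerator, with $O(p+\log N)$ bits per scalar register. The lower bounds allow any deterministic rounding rule in this computation. They also apply to exact summation of fixed-point terms and to hard attention.

For the lower bounds, embeddings, positional encodings and all position-wise operations are arbitrary, and the weights need not be tied.

The Transformer constructions use binary codes as embeddings, softmax attention, residual connections, and ReLU MLPs with one hidden layer, without normalisation. They need each attention output only to additive error $1/10$, for which $p=O(\log N)$ suffices.

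## Appendix B. Proof of Lemma 4.1

Let $E_i$ consist of all keys and values that position $i$ exposes to the question. By assumption, it has at most $w$ bits and depends only on $z_1,\dots,z_i$.

The reader computes the question's initial hidden state from $q$ and its position. Suppose that it holds the hidden state entering attention sublayer $t$. It forms the queries, and during pass $t$ it updates each head's registers from the appropriate keys and values in $E_i$.

At the end of the pass, it includes the question's own key and value if required. It then applies all position-wise operations up to the next attention sublayer. These are the operations of the Transformer, in the same order, so the resulting hidden state is the same.

The hidden state and the registers occupy $O(d(p+\log N))$ bits. ∎

## Appendix C. Proof of Theorem 4.2

By averaging, we may fix the shared randomness. We prove the statement for cache blocks, which includes Definition 3.1 because the context up to the end of block $j$ is determined by $f_j,\dots,f_k$.

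For tables $X=(f_0,\dots,f_k)$, write $\sigma_j(X)$ for cache block $j$ and $u_j(X,q)$ for the address in (2). Let $s_{t,j}(X,q)$ be the reader's state after block $j$ in pass $t$. Let $\Pi_t(X,q)$ list all these states in the first $t$ passes, with $\Pi_0$ empty. Since a pass reads the blocks in the order $k,\dots,0$,

$$
s_{t,l}\ \text{ is a function of }\ q,\ \Pi_{t-1},\ \sigma_k,\dots,\sigma_l. \tag{4}
$$

We write $\mathrm{TV}$ for total variation distance and $\mathrm{unif}$ for the uniform distribution on the relevant set.

### C.1 Constructing the family

Put $x_j=\lambda m_j$ and $A_l=[x_0]\times\dots\times[x_{l-1}]$, where $A_0$ is a singleton. At stage $l\in\{0,\dots,k\}$ we have copies $f_j^1,\dots,f_j^{x_j}$ for each $j<l$, together with the original tables $f_l,\dots,f_k$. For $a\in A_l$, set

$$
X^a=(f_0^{a_0},\dots,f_{l-1}^{a_{l-1}},f_l,\dots,f_k).
$$

We maintain three properties, the last two with probability one.

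- **(a)** For each fixed $a$, the tables in $X^a$ are independent and uniform.
- **(b)** For $j<l$, the block $\sigma_j(X^a)$ depends on $a$ only through $a_j$.
- **(c)** If $l\ge1$, then for every $q$, the list $\Pi_{l-1}(X^a,q)$ does not depend on $a_{l-1}$.

They hold at stage $0$. At stage $l$, define a record $Y_l$ containing:

1. each copy $f_j^i$ with $j<l$, and its cache block, which is well defined by (b);
2. the states $s_{t,l}(X^a,q)$ for all $1\le t\le l$, $a\in A_l$ and $q\in[K]^k$.

Let

$$
V_l=(Y_l,f_{l+1},\dots,f_k).
$$

For every $a$ and $q$, the variable $V_l$ determines $u_l(X^a,q)$, since this address involves only tables of index less than $l$.

It also determines $\Pi_l(X^a,q)$, by replaying the first $l$ passes. Cache blocks of index greater than $l$ are functions of $f_{l+1},\dots,f_k$. The state after block $l$ is recorded. Cache blocks of index less than $l$ are recorded as well.

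If $l<k$, draw $f_l^1,\dots,f_l^{x_l}$ independently from the conditional law of $f_l$ given $V_l$. For each $i$,

$$
(V_l,f_l^i)\ \text{ has the same law as }\ (V_l,f_l). \tag{5}
$$

We check the three properties at stage $l+1$.

For (a), the tuple $X^{(a,i)}$ is the same function of $(V_l,f_l^i)$ as $X^a$ is of $(V_l,f_l)$. The two therefore have the same law.

For (b), consider first $j<l$. The statement that $\sigma_j(X^a)$ equals the block recorded for $(j,a_j)$ is a probability-one event concerning $(V_l,f_l)$. By (5), $\sigma_j(X^{(a,i)})$ equals the same recorded block. For $j=l$, causality makes $\sigma_l(X^{(a,i)})$ a function of $f_l^i,f_{l+1},\dots,f_k$, so it depends on $(a,i)$ only through $i$.

For (c), the statement that $\Pi_l(X^a,q)$ equals its replay from $V_l$ also has probability one. By (5), $\Pi_l(X^{(a,i)},q)$ equals that replay for every $i$.

### C.2 The record has small entropy

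We claim that

$$
H(Y_l)\le\delta n_l\qquad(0\le l\le k). \tag{6}
$$

The record $Y_0$ is empty, so suppose that $l\ge1$. One copy of $f_j$ with its cache block has entropy at most $n_j(\log m_j+w)\le n_j(\log N+w)$. Since $x_jn_j=\lambda n_{j+1}/K$, equation (1) bounds the entropy of the first part of the record by

$$
(w+\log N)\sum_{j<l}\frac{\lambda n_{j+1}}K
\le\frac{2\lambda(w+\log N)}K\,n_l.
$$

For the second part, the blocks $\sigma_k,\dots,\sigma_l$ are the same for every $a$. By (4) and (c), the recorded states therefore do not depend on $a_{l-1}$. They can be specified using

$$
l\,b\,K^k\prod_{j<l-1}x_j
=l\,b\,K^k\lambda^{l-1}\frac{n_l}{K^lm_{l-1}}
=\frac{lb}{\beta}\,n_l
$$

bits, where we used $m_{l-1}=\beta K^{k-l}\lambda^{l-1}$. Adding the two bounds proves (6).

For $u\in U_l$, let $\nu_{l,u}$ be the conditional law of $f_l(u)$ given $V_l$, and put

$$
e_{l,u}=\mathrm{TV}(\nu_{l,u},\mathrm{unif}).
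$$

The table $f_l$ is independent of $f_{l+1},\dots,f_k$, so

$$
H(f_l\mid V_l)\ge n_l\log m_l-H(Y_l).
$$

Subadditivity of conditional entropy and (6) now give

$$
\sum_{u\in U_l}\mathbb E\,D_{\mathrm{KL}}(\nu_{l,u}\,\|\,\mathrm{unif})
=\sum_{u\in U_l}\big(\log m_l-H(f_l(u)\mid V_l)\big)
\le\delta n_l.
$$

By Pinsker's and Jensen's inequalities,

$$
\frac1{n_l}\sum_{u\in U_l}\mathbb E\,e_{l,u}\le\sqrt{\delta/2}. \tag{7}
$$

### C.3 The addresses are almost uniform

For a fixed outcome of the construction, let $\mu_l$ be the distribution of $u_l(X^a,q)$ when $a\in A_l$ and $q\in[K]^k$ are uniform and independent. Define

$$
\Delta_l=\mathbb E\,\mathrm{TV}(\mu_l,\mathrm{unif}).
$$

Then $\Delta_0=0$.

For $l<k$, let $\widehat\nu_{l,u}$ be the empirical distribution of $f_l^1(u),\dots,f_l^{x_l}(u)$. The address $u_l$ involves neither the new index $a_l$ nor the relation $q_{l+1}$. Hence (2) gives

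$$
\mu_{l+1}(u,y,r)=\mu_l(u)\,\widehat\nu_{l,u}(y)\,\frac1K.
$$

Replacing first $\mu_l$ and then each $\widehat\nu_{l,u}$ by a uniform distribution, we obtain

$$
\mathrm{TV}(\mu_{l+1},\mathrm{unif})
\le\mathrm{TV}(\mu_l,\mathrm{unif})
+\frac1{n_l}\sum_{u\in U_l}\mathrm{TV}(\widehat\nu_{l,u},\mathrm{unif}). \tag{8}
$$

Given $V_l$, the values $f_l^i(u)$ are $x_l$ independent samples from $\nu_{l,u}$. Bounding each mean absolute deviation by a standard deviation and applying Cauchy–Schwarz gives

$$
\mathbb E\big[\mathrm{TV}(\widehat\nu_{l,u},\nu_{l,u})\mid V_l\big]
\le\frac12\sum_{y\in[m_l]}\sqrt{\frac{\nu_{l,u}(y)}{x_l}}
\le\frac12\sqrt{\frac{m_l}{x_l}}
=\frac1{2\sqrt\lambda}.
$$

Together with (7) and (8), this yields

$$
\Delta_{l+1}\le\Delta_l+\frac1{2\sqrt\lambda}+\sqrt{\delta/2}.
$$

When $l=0$ the last term can be omitted, because $f_0$ is independent of $V_0$. Consequently,

$$
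\Delta_k\le\frac{k}{2\sqrt\lambda}+(k-1)\sqrt{\delta/2}. \tag{9}
$$

### C.4 The answer bit

Fix $a\in A_k$ and $q$. The variable $V_k$ determines the address $u=u_k(X^a,q)$. It also determines $\Pi_k(X^a,q)$, and hence the reader's output. Given $V_k$, the probability that this output equals $f_k(u)$ is at most $\frac12+e_{k,u}$.

Average over $a$ and $q$, and take expectations. By (a), the resulting probability is exactly the success probability on $\mathcal D(k,K,\beta,\lambda)$. Since $0\le e_{k,u}\le1$, it is at most

$$
\frac12+\mathbb E\sum_{u\in U_k}\mu_k(u)\,e_{k,u}
\le\frac12+\Delta_k+\frac1{n_k}\sum_{u\in U_k}\mathbb E\,e_{k,u}.
$$

Substituting (7) and (9) proves the theorem. ∎

## Appendix D. Proof of Theorem 4.4

*The lookup head.* Give each fact a key equal to the $\pm1$ code of its subject and relation, and a value equal to the $0/1$ code of its object. Treat the start token as a fact with a reserved subject $\star$ and a reserved relation $\star$. Give question tokens a different reserved key.

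If a query equals exactly one key, its inner product with that key exceeds every other inner product by at least $2$. Multiplying scores by a sufficiently large $O(\log N)$ factor puts weight at least $9/10$ on the matching token. Including rounding, each output coordinate $y$ is within $1/5$ of the desired bit. The MLP recovers that bit as

$$
R(y)=\mathrm{ReLU}(3y-1)-\mathrm{ReLU}(3y-2).
$$

*Upper bound.* The question's state holds a current entity, initially $\star$, and a queue of relations, initially $(\star,q_1,\dots,q_k)$. In each loop, the head looks up the current entity and the first relation in the queue, and writes its output to a scratch field.

The MLP replaces the current entity by the rounded output, shifts the queue, and clears the scratch field. It can overwrite fields through the residual connection because $y=\mathrm{ReLU}(y)-\mathrm{ReLU}(-y)$.

After loop $t$ the current entity is $v_{t-1}$, so $k+1$ loops suffice. The width is $O(k\log N)$. Keys and values are read from separate fields that the block never modifies, so the cache policy does not affect the computation.

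*Lower bound.* Let $W=\max\{w,b,\lceil\log N\rceil\}$, and set

$$
\lambda=100k^2,\qquad \beta=k\lambda b,\qquad K=4\lambda^2W.
$$

Then $w+\log N\le K/(2\lambda^2)$. Since the model solves $\mathrm{Hop}_k$, Corollary 4.3 forces $N<2n_k$. Both $\beta$ and $K\lambda$ are at most $4\lambda^3W$, so (1) gives

$$
\frac N2<n_k\le(4\lambda^3W)^{k+k(k+1)/2}
=(4\cdot10^6k^6W)^{k(k+3)/2}.
$$

This is (3). ∎

## Appendix E. Proof of Theorem 4.5

*Upper bound.* For a token with object $v$, the writer stores the token and the endpoints of all paths of lengths $g-1$ and $g$ from $v$, marking undefined paths. Because the context is ordered, all facts on these paths precede the token. The entry is therefore causal and has $O(2^g\log N)$ bits.

In its first pass, the reader obtains $v_g$ from the start token's entry. In pass $t+1$, it finds the fact with subject $v_{tg}$ and relation $q_{tg+1}$. That fact supplies one hop, and its entry supplies the next $g-1$. After $T$ passes the reader has $v_k$. It stores only two entity names at a time.

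*Lower bound.* Set $K=2^g$, $\lambda=100T^2$ and $\beta=T\lambda b$, and take an instance of $\mathcal D(T,K,\beta,\lambda)$. Identify each relation with a binary word of length $g$.

Replace the $K$ facts with a given subject $v$ by a complete binary tree of depth $g$ rooted at $v$. Its other internal vertices are fresh entities, and the path labelled $r$ ends at the original object for relation $r$. List its $2K-2$ facts from the deepest level upwards, within the original block. Expand the question into $gT=k$ binary relations.

The result is an ordered instance with the same answer. Block $j$ is still determined by $f_j$ and has at most $2n_j$ tokens. Its cache therefore has at most $2wn_j$ bits, and the context has at most $4n_T$ tokens.

Choose

$$
C_T=4(T\lambda)^T\lambda^{T(T-1)/2}.
$$

By (1), the hypothesis on $N$ is then exactly $N\ge4n_T$. If $2w+\log N\le K/(2\lambda^2)$, the block form of Theorem 4.2, with $2w$ in place of $w$, bounds the success probability by $0.65$. This is a contradiction, and $2\lambda^2=2\cdot10^4T^4$. ∎

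## Appendix F. Proofs of Corollaries 4.6 and 4.7

**Proof of Corollary 4.6.** For the upper bound, include the binary codes of $i$ and $i-1$ in the embedding at position $i$. Give each token a fixed *object* field, which is zero for relation tokens. Add two fields, *current* and *result*, both initially zero.

The block has two heads. The first attends to the previous position and reads the sum of its object and result fields. The second looks up the current entity and the token's relation, as in Appendix D.

At relation tokens, the MLP writes the two rounded outputs to current and result, respectively. At other tokens it leaves these fields zero. This gating is obtained by subtracting $3$ inside both ReLUs of $R$ when the token is not a relation token. The MLP also clears the scratch fields.

We show by induction that the final result at token $q_j$ is $v_j$. The previous position exposes $v_{j-1}$, through its object if $j=1$ and through its final result otherwise. The first loop therefore sets current to $v_{j-1}$. The second sets result to $v_j$, overwriting the value from the first loop.

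For the lower bound, let the reader hold the hidden states of all $k$ relation tokens. With per-iteration caches, their queries in iteration $t$ are determined by their states after iteration $t-1$. The reader evaluates all their attention sums over the context in one pass. It then completes the sums over the relation tokens using the states it holds.

This is a $\mathrm{CC}[w,b,k]$ solving $\mathrm{Hop}_k$ with $w,b=O(kd(p+\log N))$. Inequality (3) gives the claim. ∎

**Proof of Corollary 4.7.** For part 1, turn each fact of the hard instance into an edge from its subject to its object. The graph is layered, hence acyclic. Use the start entity as the source and $(q,1)$ as the target.

A path from the source that follows relations $r_1,\dots,r_k$ ends at a vertex whose first component is $(r_1,\dots,r_k)$. The target is therefore reachable exactly when the answer bit for $q$ is $1$. The lower-bound argument of Appendix D applies unchanged, so a $k$-pass model for reachability satisfies (3). For polylogarithmic $w$ and $b$, taking logarithms gives $k=\Omega(\sqrt{\log N/\log\log N})$.

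For part 2, let $E_i$ list the addresses and contents written by update $i$. This is a causal entry with $w=N^{o(1)}$. Suppose that a query makes at most $P$ probes.

The addresses in each round are determined by the question and the contents returned in earlier rounds. In one pass, the reader finds the latest write to each of these addresses, using the fixed initial memory if there is none. Storing the returned contents takes $b=O(P\log N)$ bits.

Apply Corollary 4.3 with $K=\lceil2\lambda^2(w+\log N)\rceil=N^{o(1)}$. It forces

$$
N<2n_k=b^kN^{o(1)},
$$

and hence $P\ge N^{1/k-o(1)}$.

For the upper bound, store the start entity in a fixed cell and each object in an array indexed by subject and relation. A query then takes $k+1$ successive probes. ∎
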